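# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE LEAST-SQUARES ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Zhang, Conn and Scheinberg for their derivative-free least-squares algorithm DFLS. The residuals are twice continuously differentiable, and the initial level set and the models are bounded. If a failed step with a well-poised sampling set shrinks the trust region, then the gradients tend to zero along a subsequence. If the iterates approach a set of zeros that satisfies a local error bound, and the models are eventually based at the current iterate, then the iterates converge quadratically. Both results follow from one estimate for the model gradient and one lemma on the trust-region radius. Two conditions that the original proofs use without listing are made explicit, and examples show that they cannot be omitted.

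**Key words.** Derivative-Free Optimization, Least-squares, Trust Region, Levenberg-Marquardt Method, Local Error Bound, Global Convergence, Local Convergence

**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

This paper concerns the problem

$$\min\ \Phi(x)=\frac12\sum_{i=1}^m f_i^2(x)=\frac12\|F(x)\|^2, \tag{1.1}$$

where $F=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, but only its values can be computed. The DFLS algorithm of Zhang, Conn and Scheinberg [17] interpolates each $f_i$, combines the interpolants into a model of $\Phi$, and minimizes that model in a trust region. Their analysis proves global convergence [17, Theorem 3.6] and culminates in quadratic convergence for zero residual problems under a local error bound [17, Theorem 4.7]. The two parts were published as [18] and [16]. Our references to numbered statements are to [17].

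Two lines of earlier work bear on these theorems. The first is the global theory of interpolation-based trust-region methods [5]. The closest analysis is that of Cartis and Roberts [3], who modify DFLS and obtain complexity bounds from a lower bound on its smaller radius. Chaudhry, Scheinberg and Sun [4] treat related methods that have no criticality step. The radius bounds in this theory are of the order of the gradient norm. They do not show that the trust region becomes inactive near a solution.

The second is the local theory of the Levenberg-Marquardt method under an error bound, begun by Yamashita and Fukushima [15]. For a regularization of order $\|F\|$, Fan and Yuan [6] first prove superlinear convergence and then improve the rate by a singular value decomposition. This is the route taken in [17]. It is known that one can instead pass to an error bound for the optimality conditions; see Fischer [7], Behling and Fischer [1], the survey [8], and the related analysis of regularized Newton methods in [10]. Such arguments give the rate of a full step. One must still prove that full steps are taken, either by a separate local study of the ratio test, as in [17, Lemma 4.4] and [2, Lemma 4.3], or by designing the method so that its model majorizes $\Phi$ [11].

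We show that DFLS needs no separate local study of the ratio test. Lemma 2.2 bounds the error in the model gradient and keeps track of the size of the residual. It implies that the trust-region radius stays away from zero whenever the residual and the step are bounded by a multiple of the model gradient (Lemma 3.1). This condition holds both away from stationarity and near a set of zeros with an error bound, so one lemma serves both theorems. The rest of the local proof evaluates the same estimate at three points: the current iterate, a nearest zero and the trial point.

The proof therefore uses no singular values, no preliminary superlinear rate and no inverse of an interpolation matrix. It never shows that the reduction ratio tends to one along the whole sequence, and the local part does not use the formula for updating the radius. Several ingredients are borrowed. The passage through $\nabla\Phi$ follows [1, 7, 10], Lemma 4.1 is a known implication (see [13]), and interpolation errors are bounded through affine combinations as in [9, 14]. Our contribution is the reduction of both theorems to Lemmas 2.2 and 3.1. Every estimate that we need is proved below.

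The conclusions are those of [17]. So are the hypotheses, once two conditions used in its proofs are written down. The models must remain bounded on iterations with a poorly poised sampling set (Assumption 2.3). For the global theorem only, failure with a well-poised set must shrink the trust region (Assumption 3.1). Without these conditions the statements fail for the pseudo-code as printed.

The algorithm and the gradient estimate are given in Section 2. Sections 3 and 4 prove global and local convergence. Section 5 contains the examples that justify the two conditions, and Section 6 concludes.

**Notation.** Norms are Euclidean or induced by the Euclidean norm, $\mathcal B(z,\delta)$ is a closed ball, and $\nabla F$ is the Jacobian, so that $\nabla\Phi=\nabla F^\top F$. We write $a=O(b)$ if $\|a\|\le Cb$ for a constant $C$ that is independent of the iteration and of the variables $x$, $d$ and $\delta$.

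## 2. The Algorithm.

All sampling sets have a fixed number $N_P$ of points, with $n+1\le N_P\le (n+1)(n+2)/2$, and $\Lambda>0$ is fixed.

**Definition 2.1.** *A sampling set $Y=\{y^j\}$ contained in a ball $\mathcal B$ of positive radius is $\Lambda$-poised in $\mathcal B$ if there is a vector $\psi$ of $N_P$ distinct monomials of degree at most two, including all those of degree at most one, such that every $x\in\mathcal B$ satisfies $\psi(x)=\sum_j\lambda_j\psi(y^j)$ for some weights with $|\lambda_j|\le\Lambda$.*

We use only the constant and linear components:

$$x=\sum_j\lambda_jy^j,\qquad \sum_j\lambda_j=1,\qquad |\lambda_j|\le\Lambda. \tag{2.1}$$

Iteration $k$ has an iterate $x_k$, a sampling set $Y_k$ and a base point $y_k\in Y_k$. Polynomials $q_1,\dots,q_m$ of degree at most two interpolate $f_1,\dots,f_m$ on $Y_k$. Let $Q=(q_1,\dots,q_m)^\top$ and $J_k=\nabla Q(y_k)$. The model of $\Phi(x_k+d)$ is

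$$\phi_k(d)=\frac12\|F(y_k)+J_ks\|^2+\frac12s^\top S_ks,\qquad s=x_k+d-y_k,$$

where, for given positive constants $\kappa_1,\kappa_2,\kappa_3$,

$$S_k=\begin{cases}0&\text{if }\|J_k^\top F(y_k)\|\ge\kappa_1,\\ \kappa_3\|F(y_k)\|\,I&\text{if }\|J_k^\top F(y_k)\|<\kappa_1\text{ and }\Phi(y_k)<\kappa_2\|J_k^\top F(y_k)\|,\\ \sum_i f_i(y_k)\nabla^2q_i&\text{otherwise.}\end{cases} \tag{2.2}$$

Put $g_k=\nabla\phi_k(0)$ and $H_k=\nabla^2\phi_k=J_k^\top J_k+S_k$.

**The DFLS algorithm**

**Step 0 (Initialization).** Choose $x_0$, radii $0<\rho_0\le\bar\Delta_0\le\Delta_0\le\Delta_{\max}$, a set $Y_0\subset\mathcal B(x_0,\bar\Delta_0)$, and constants $\epsilon_\beta\in(0,1)$ and $\beta>0$. Set $k=0$.

**Step 1 (Criticality step).** Choose $y_k$ and build the model. If $\|g_k\|\le\epsilon_\beta$, change $Y_k$ and decrease $\bar\Delta_k$ as needed, rebuilding the model each time, until $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\bar\Delta_k)$ and $0<\bar\Delta_k\le\beta\|g_k\|$.

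**Step 2 (Step calculation).** Let $d_k$ minimize $\phi_k(d)$ subject to $\|d\|\le\Delta_k$.

**Step 3 (Safety step).** If $\|d_k\|<\rho_k/2$ and $\|g_k\|>\epsilon_\beta$, set $x_{k+1}=x_k$, call the iteration *unsuccessful*, and go to Step 5.

**Step 4 (Acceptance).** Compute $r_k=Ared_k/Pred_k$, where

$$Ared_k=\Phi(x_k)-\Phi(x_k+d_k),\qquad Pred_k=\phi_k(0)-\phi_k(d_k).$$

Set $x_{k+1}=x_k+d_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. The iteration is *successful* if $r_k\ge0.1$, and *unsuccessful* otherwise.

**Step 5 (Updates).** Choose $\rho_{k+1}\in\{\rho_k,\rho_k/10\}$, radii $\rho_{k+1}\le\bar\Delta_{k+1}\le\Delta_{k+1}\le\Delta_{\max}$, and $Y_{k+1}\subset\mathcal B(x_{k+1},\bar\Delta_{k+1})$. The choice $\rho_k/10$ is allowed only if the iteration is unsuccessful, $\|d_k\|\le\rho_k$, and $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\delta)$ for some $\delta\le\rho_k$. Increase $k$ by one and go to Step 1.

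Step 5 includes the update rules of [17] as a special case. There, $\rho_k$ is reduced only when $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\rho_k)$, and only in a safety step or when $r_k<0.1$ and $\Delta_k=\rho_k$. Procedures for making a set $\Lambda$-poised can be found in [5].

As in [17], the theorems concern runs that generate an infinite sequence $\{x_k\}$. Quantities with index $k$ have the values reached at the end of Step 1. In particular $g_k\ne0$, so $d_k\ne0$, $Pred_k>0$, and $\Phi(x_k)$ is nonincreasing.

**Assumption 2.1.** *The level set $L=\{x:\Phi(x)\le\Phi(x_0)\}$ is bounded.*

**Assumption 2.2.** *The Hessians $\nabla^2q_i$ of the interpolants built on $\Lambda$-poised sets are uniformly bounded.*

**Assumption 2.3.** *The matrices $J_k$ and $H_k$ are bounded over those iterations, if any, at which $Y_k$ is not $\Lambda$-poised in $\mathcal B(x_k,\bar\Delta_k)$.*

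The first two are Assumptions 2.2 and 2.3 of [17]. The third is implicit there: the bounds of [17, Lemma 2.5] are proved for $\Lambda$-poised sets, but are applied without that restriction in the proof of its Theorem 3.6 and in its inequality (4.6). Cartis and Roberts state the bound on $H_k$ explicitly [3, Assumption 3.5].

Let $\Omega$ be a closed ball containing $\mathcal B(x,\Delta_{\max})$ for every $x\in L$. All points in the proofs lie in $\Omega$, where $F$ and its first two derivatives are bounded. The following lemma is the only approximation result that we need.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, suppose $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\delta)$ with $\delta\le\Delta_{\max}$. Then $J_k=O(1)$ and $H_k=O(1)$. Moreover, for $\|d\|\le\Delta_{\max}$ and $h=\delta+\|d\|$,*

$$\nabla\phi_k(d)-\nabla\Phi(x_k+d)=O\big(h\,(\|F(x_k)\|+h)\big). \tag{2.3}$$

*Proof.* Write $y=y_k$ and $E=J_k-\nabla F(y)$. The map $Q-F$ vanishes on $Y_k$, has Jacobian $E$ at $y$, and has bounded second derivatives. Taylor's theorem gives $E(y^j-y)=O(\delta^2)$ for every $y^j\in Y_k$. By (2.1), $E(x-y)=O(\delta^2)$ for every $x\in\mathcal B(x_k,\delta)$. Subtracting the case $x=x_k$ gives $Ev=O(\delta^2)$ for all $\|v\|\le\delta$, so $E=O(\delta)$. Also $S_k=O(\|F(y)\|)$ in all three cases of (2.2). Hence $J_k$ and $H_k$ are bounded.

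Let $w=x_k+d$. Since $\|w-y\|\le h$ and $E=O(h)$,

$$J_k=\nabla F(w)+O(h),\qquad F(y)+J_k(w-y)=F(w)+O(h^2).$$

Therefore

$$\begin{aligned}\nabla\phi_k(d)&=J_k^\top\big(F(y)+J_k(w-y)\big)+S_k(w-y)\\&=\nabla F(w)^\top F(w)+O\big(h\|F(w)\|+h^2+h\|F(y)\|\big).\end{aligned}$$

Both $F(w)$ and $F(y)$ equal $F(x_k)+O(h)$, and (2.3) follows. □

With $d=0$, the lemma shows that $g_k$ tends to $\nabla\Phi(x_k)$ as the sampling radius tends to zero. Thus Step 1 can be completed by finitely many halvings of that radius unless $x_k$ is stationary.

By the lemma and Assumption 2.3, some $\kappa>0$ bounds $\|J_k\|$ and $\|H_k\|$ for all $k$. A step of length $t=\min\{\Delta_k,\|g_k\|/\kappa\}$ along $-g_k$ lowers $\phi_k$ by at least $t\|g_k\|-\kappa t^2/2\ge t\|g_k\|/2$. This gives Powell's bound [12]:

$$Pred_k\ge\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/\kappa\}. \tag{2.4}$$

## 3. Global Convergence.

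We begin with the lemma that both theorems share. It allows $g_k$ to tend to zero.

**Lemma 3.1.** *Under Assumptions 2.1–2.3, suppose that*

$$\|F(x_k)\|+\|d_k\|=O(\|g_k\|) \tag{3.1}$$

*for all large $k$. Then $\rho_k$ is eventually constant. In particular, $\Delta_k$ is bounded away from zero.*

*Proof.* Otherwise $\rho_k\to0$. Consider a large $k$ at which $\rho_k$ is reduced. The iteration is unsuccessful, $\|d_k\|\le\rho_k$, and $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\delta)$ for some $\delta\le\rho_k$. We may also take $\delta\le\beta\|g_k\|$. Indeed, if $\|g_k\|>\epsilon_\beta$ this holds because $\rho_k$ is small, and otherwise Step 1 lets us replace $\delta$ by $\min\{\delta,\bar\Delta_k\}$.

In a safety step $d_k$ would be an interior minimizer, so that $\epsilon_\beta<\|g_k\|=\|H_kd_k\|\le\kappa\rho_k$. This is impossible for large $k$. Hence $r_k<0.1$.

On the other hand, $h=\delta+\|d_k\|$ satisfies $h\le2\rho_k$ and $\|F(x_k)\|+h=O(\|g_k\|)$. By (2.3),

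$$Ared_k-Pred_k=\int_0^1\big(\nabla\phi_k(td_k)-\nabla\Phi(x_k+td_k)\big)^\top d_k\,dt=O(\rho_k\|g_k\|\|d_k\|).$$

Since $\|d_k\|\le\Delta_k$ and $d_k=O(\|g_k\|)$, (2.4) gives $\|g_k\|\|d_k\|=O(Pred_k)$. Thus $r_k=1+O(\rho_k)$, a contradiction. □

For global convergence, the algorithm must not repeat the same failure forever. The next assumption is used only in Theorem 3.2.

**Assumption 3.1.** *Whenever iteration $k$ is unsuccessful and $\rho_{k+1}=\rho_k$:*

*(I) Step 5 makes $Y_{k+1}$ $\Lambda$-poised in $\mathcal B(x_{k+1},\bar\Delta_{k+1})$;*

*(II) if $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\bar\Delta_k)$, then $\Delta_k>\rho_k$ and $\Delta_{k+1}\le\max\{\Delta_k/2,\rho_k\}$.*

Part (I) is prescribed in Steps 3 and 6 of [17]. Part (II) says that failure with a well-poised set reduces $\Delta_k$, or reduces $\rho_k$ once the two radii agree. The proof of [17, Theorem 3.6] invokes such a reduction to obtain its (3.15), although the printed pseudo-code does not enforce it (Example 5.3).

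**Theorem 3.2.** *Under Assumptions 2.1–2.3 and 3.1,*

$$\liminf_{k\to\infty}\|\nabla\Phi(x_k)\|=0.$$

*Proof.* Suppose the lower limit is positive. Whenever $\|g_k\|\le\epsilon_\beta$, we can apply (2.3) with $d=0$ and $\delta=\bar\Delta_k\le\beta\|g_k\|$ to get $\nabla\Phi(x_k)=O(\|g_k\|)$. Hence $\|g_k\|$ is bounded away from zero. Since $F(x_k)$ and $d_k$ are bounded, (3.1) holds, and $\rho_k$ eventually equals a constant $\rho>0$.

By (2.4), each successful iteration now lowers $\Phi\ge0$ by at least a fixed positive amount. So all late iterations are unsuccessful. By (I) and Step 1, each of them after the first has $Y_k$ $\Lambda$-poised in $\mathcal B(x_k,\bar\Delta_k)$. Applying (II) at $k$ and $k+1$ gives $\rho<\Delta_{k+1}\le\Delta_k/2$ for all large $k$, which is impossible. □

Any other rule that excludes an endless run of unsuccessful iterations with constant $\rho_k$ would serve in place of Assumption 3.1.

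## 4. Local Convergence.

The following collects Assumptions 4.1–4.3 of [17]. The solutions need not be isolated, and nothing is assumed about the rank of $\nabla F$.

**Assumption 4.1.**

*(I) The set $X^*=\{x:F(x)=0\}$ is nonempty.*

*(II) There is $\alpha>0$ such that $\|F(x)\|\ge\alpha\operatorname{dist}(x,X^*)$ whenever $\operatorname{dist}(x,X^*)$ is sufficiently small.*

*(III) $y_k=x_k$ for all large $k$.*

*(IV) $\operatorname{dist}(x_k,X^*)\to0$.*

We first record that the error bound implies a Polyak-Łojasiewicz inequality.

**Lemma 4.1.** *Under Assumptions 2.1 and 4.1 (I), (II), whenever $\operatorname{dist}(x,X^*)$ is sufficiently small,*

$$\|\nabla\Phi(x)\|\ge\frac\alpha2\|F(x)\|. \tag{4.1}$$

*Proof.* Let $x+s$ be a point of $X^*$ nearest to $x$, so that $\|s\|\le\|F(x)\|/\alpha$. Multiplying $0=F(x)+\nabla F(x)s+O(\|s\|^2)$ by $F(x)^\top$ gives

$$\|F(x)\|^2\le\frac1\alpha\|\nabla\Phi(x)\|\,\|F(x)\|+O(\|F(x)\|^3).$$

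Near $X^*$, the last term is at most $\frac12\|F(x)\|^2$. □

We can now prove the main theorem.

**Theorem 4.2.** *Under Assumptions 2.1–2.3 and 4.1, the sequence $\{x_k\}$ converges to a point $x^*\in X^*$, and for all large $k$,*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof.* Throughout, $k$ is large and $e_k=\|F(x_k)\|$. By (IV), $e_k\to0$. By (III), $g_k=J_k^\top F(x_k)$, so $0<\|g_k\|\le\kappa e_k$. Hence $\|g_k\|<\min\{\epsilon_\beta,\kappa_1\}$. There is thus no safety step, and Step 1 makes $Y_k$ $\Lambda$-poised in a ball about $x_k$ of radius $O(e_k)$. The estimate (2.3) becomes

$$\nabla\phi_k(d)=\nabla\Phi(x_k+d)+O(e_k^2+\|d\|^2),\qquad \|d\|\le\Delta_{\max}. \tag{4.2}$$

We apply it at three points.

*The current iterate.* With $d=0$, (4.2) and (4.1) give

$$\|g_k\|\ge\frac\alpha2e_k-O(e_k^2)\ge\frac\alpha4e_k. \tag{4.3}$$

So $\Phi(x_k)=e_k^2/2<\kappa_2\|g_k\|$. The middle case of (2.2) applies, and $H_k\succeq\kappa_3e_kI$.

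*A nearest zero.* Let $x_k+s_k$ be a point of $X^*$ nearest to $x_k$. Then $\|s_k\|\le e_k/\alpha$ and $\nabla\Phi(x_k+s_k)=0$, so (4.2) gives $\nabla\phi_k(s_k)=O(e_k^2)$. If $\|s_k\|>\Delta_k$, then $\|d_k\|<\|s_k\|$. Otherwise $s_k$ is feasible in Step 2, and

$$0\ge\phi_k(d_k)-\phi_k(s_k)\ge-\|\nabla\phi_k(s_k)\|\,\|d_k-s_k\|+\frac{\kappa_3e_k}2\|d_k-s_k\|^2,$$

so that $d_k-s_k=O(e_k)$. In both cases,

$$d_k=O(e_k). \tag{4.4}$$

*The trial point.* By (4.3) and (4.4), Lemma 3.1 applies. Thus $\Delta_k$ is bounded away from zero while $d_k\to0$. Hence $d_k$ is an interior minimizer, and $\nabla\phi_k(d_k)=0$. Since $x_k+d_k$ approaches $X^*$, (4.1), (4.2) and (4.4) give

$$\|F(x_k+d_k)\|\le\frac2\alpha\|\nabla\Phi(x_k+d_k)\|=O(e_k^2).$$

This is less than $e_k$, so $r_k>0$ and the step is accepted. Therefore $e_{k+1}=O(e_k^2)$.

In particular $e_{k+1}\le e_k/2$, and (4.4) gives $\sum_{j\ge k}\|d_j\|=O(e_k)$. So $x_k$ converges to a point $x^*$, with $F(x^*)=0$ and $x_k-x^*=O(e_k)$. Finally, $e_k=\|F(x_k)-F(x^*)\|=O(\|x_k-x^*\|)$, and hence

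$$\|x_{k+1}-x^*\|=O(e_{k+1})=O(e_k^2)=O(\|x_k-x^*\|^2).\qquad\square$$

## 5. Examples.

This section is not needed for the proofs. It shows that Assumption 2.3 cannot be omitted from either theorem, and that Assumption 3.1 (II) cannot be omitted from Theorem 3.2. The examples exploit choices left open by the pseudo-code of [17] and do not concern its implementation. In particular, that pseudo-code requires no poisedness after a successful step.

Each example uses linear interpolation, $y_k=x_k$, $\kappa_1=1$, $\rho_k=1$ and $\Delta_k=\Delta_{\max}=3$. Assumptions 2.1 and 2.2 hold. In the first two examples $\bar\Delta_k=3$ and $r_k\ge0.7$ for all $k$, so the rules of [17] do keep these radii, and Assumption 3.1 holds vacuously.

**Example 5.1 (local convergence with unbounded models).** Let $F(x)=\|x\|^2-1$ on $\mathbb R^2$, with $\|x_0\|^2=2$. The error bound holds with $\alpha=1$. Suppose $F(x_k)=e=2^{-k}$. Take a unit vector $\nu\perp x_k$ and $Y_k=\{x_k,-x_k,\eta\nu\}$. The interpolant is

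$$q(x)=e-a\,\nu^\top x,\qquad a=(1+e-\eta^2)/\eta.$$

Choose $\eta\in(0,1)$ so small that $\|g_k\|=ae\ge2$. Then Step 1 changes nothing and $S_k=0$. The model vanishes on the line $\nu^\top x=e/a$, where $e/a\le1/2$. This line contains a point $x_{k+1}$ with $F(x_{k+1})=e/2$ and $x_{k+1}^\top x_k<0$. The step to it has length between $\sqrt2$ and $2\sqrt2$, solves Step 2, and has $r_k=3/4$. All of Assumption 4.1 holds, but $\{x_k\}$ does not converge.

**Example 5.2 (global convergence with unbounded models).** Let $F(u,v)=(u^2-1,v)^\top$, $v_0=2$ and $\eta_k=2^{-k-1}$. At $x_k=((-1)^k,v_k)$ with $v_k>1$, take

$$Y_k=\{(1,v_k),\,(-1,v_k),\,(0,v_k+\eta_k)\}.$$

Then $g_k=(0,v_k)^\top$ and $S_k=0$. For $d=(d_u,d_v)$ we have $2\phi_k(d)=d_v^2/\eta_k^2+(v_k+d_v)^2$. One minimizer leads to $x_{k+1}=((-1)^{k+1},v_k/(1+\eta_k^2))$, with $2\le\|d_k\|\le3$ and $r_k\ge1$. Since $\sum_k\eta_k^2=1/3$, we obtain $\|\nabla\Phi(x_k)\|=v_k\ge2\exp(-1/3)>1$ for all $k$.

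**Example 5.3 (a radius that does not shrink).** Let $F(x)=x^2+3$ on $\mathbb R$, with $x_0=1$, $\bar\Delta_0=1$, $\Lambda=2$ and $Y_0=\{0,1\}$. This set is $\Lambda$-poised in $\mathcal B(1,1)$. We have $g_0=4$, $d_0=-3$ and $r_0<0$. Because $\Delta_0\ne\rho_0$, the second branch of Step 6 in [17] applies, and its last line resets $\Delta_1=\Delta_0$. With $\bar\Delta_1=1$ and $Y_1=Y_0$, the same iteration repeats forever, although $\Phi'(1)=8$.

## 6. Conclusion.

Under the assumptions stated above, both convergence theorems for DFLS follow from the estimate (2.3). Integrated along the step, it bounds the trust-region radius from below whenever (3.1) holds. Evaluated at the iterate, a nearest zero and the trial point, it selects the regularized model, bounds the step and gives the quadratic rate. The factor $\|F(x_k)\|+h$ in (2.3), which a standard fully linear bound replaces by a constant, is what allows one argument to work both far from and close to the solution set.
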